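# On the Second-Order Convergence of Muon-Type Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence theorems for Muon bound the nuclear norm of the gradient, so they cannot distinguish a local minimum from a saddle point. Under a bound on the third derivative, Shen et al. (2025) obtain such a guarantee with $O(J\Delta\epsilon^{-2})$ gradients, where $J$ is an average curvature. We strengthen the conclusion to second-order stationarity in Muon's own geometry: no direction of unit spectral norm has curvature below $-\sqrt{\rho\epsilon}$, where $\rho$ is the Lipschitz constant of the Hessian. Under the same assumption, a randomized implicit variant of Muon finds such a point with $\tilde O(\bar J^{1/2}\rho^{1/4}\Delta\epsilon^{-7/4}+\rho^{1/2}\Delta\epsilon^{-3/2})$ gradients. Here $\bar J$ is a trajectory average of curvature that the method need not know, and the matrix dimensions enter only through logarithms. The main tool is a probe that either finds negative curvature in the spectral norm or certifies its absence. The Lanczos method can need about $\sqrt r$ times as many queries on $r\times r$ matrices. We also give a stochastic version whose sample complexity is linear in $r$, up to logarithms.

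## 1 Introduction

The weights of a neural network act as linear maps, and the spectral norm measures how much an update changes such a map. Muon (Jordan et al., 2024) exploits this by moving along the orthogonalized gradient or momentum. Shen et al. (2025) explain its advantage over Gradient Descent (GD) through the Hessian. For $m\times n$ parameters and $r=\min\{m,n\}$, the bound for GD contains $rL$, where $L$ is the Frobenius smoothness constant. Their Theorem 4.14 replaces $rL$ by an average curvature $J$ along Muon's directions, and assumes only a bounded third derivative.

In Euclidean optimization the same assumption yields more than a small gradient. One can also make the Hessian almost positive semidefinite, at only a logarithmic cost in the dimension. We ask whether this remains true in Muon's geometry.

The difficulty is that curvature in the spectral norm is not an eigenvalue. A semi-orthogonal matrix has squared Frobenius norm $r$, so an eigenvalue of size $-\delta/r$ can produce curvature $-\delta$ along a Muon direction. Eigenvalue methods are slow to detect it. Moreover, the bottom eigenvector may have rank one and be $r$ times less useful than the best direction.

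In this work we answer the question positively.

- **Finding negative curvature (Theorem 4.1).** With $\tilde O(1+\sqrt{J^+/\mu})$ Hessian-vector products, a probe either finds spectral curvature $-\tilde\Omega(\mu)$ or certifies that there is none below $-\mu$. Here $J^+$ is the largest curvature on the spectral unit ball.
- **Exact gradients (Theorem 4.3, the main result).** An implicit Muon step combined with the probe reaches a second-order stationary point at the rate $\tilde O(\epsilon^{-7/4})$, without uniform Lipschitz smoothness. The probe can also be attached to ordinary Muon steps, preserving the $O(J\Delta\epsilon^{-2})$ bound on their number (Theorem 4.5).
- **Stochastic gradients (Theorem 4.7).** For smooth sample losses, the same conclusion holds with leading sample complexity $\tilde O(r\sigma L_*\Delta\epsilon^{-3})$.

## 2 Related Work

Bernstein and Newhouse (2024) identify Muon with steepest descent in the spectral norm. Pethick et al. (2025) and Kovalev (2025) analyze it as linear minimization over a spectral ball, and our implicit step builds on Kovalev's trust-region view. With exact gradients, these analyses give complexity of order $\epsilon^{-2}$. In the stochastic setting, Zhang and Lin (2026) and Hübler et al. (2026) prove lower bounds matching Muon's $\epsilon^{-4}$ rate. Extrapolation gives $\epsilon^{-7/2}$ for Lipschitz Hessians (Kovalev, 2025; Zhang and Lin, 2026), and variance reduction gives $\epsilon^{-3}$ (Qian et al., 2025). These nonconvex guarantees all concern first-order stationarity.

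**Escaping saddle points.** In the Euclidean norm, Agarwal et al. (2017), Carmon et al. (2018) and Jin et al. (2018) reach second-order stationarity at the rate $\tilde O(\epsilon^{-7/4})$. These are the closest earlier results. Our outer loop follows Carmon et al. in alternating negative curvature steps with convexified subproblems. Our stochastic version borrows recursive gradient estimates from Fang et al. (2018) and subsampled Hessians from Tripuraneni et al. (2018). Gratton and Toint (2023) allow general norms but measure curvature by the smallest eigenvalue. Mokhtari et al. (2018) treat constrained problems, given an approximate solver for nonconvex quadratic programs. We know of no earlier gradient-based method that controls curvature in the spectral norm without a polynomial dimension factor.

**Quadratic forms on the spectral ball.** Semidefinite programming approximates the extreme values of an explicitly given form (Nemirovski, 2007; So, 2011; Naor et al., 2014). Certificates of the type we compute come from the noncommutative Grothendieck inequality (Pisier, 1978; Haagerup, 1985). One-sided versions appear as assumptions in An et al. (2025), Shen et al. (2025) and Xie et al. (2025). Our probe uses shift-and-invert powering (Garber et al., 2016), a trace potential in the spirit of Arora and Kale (2007), and a halving homotopy like that of Jambulapati et al. (2023). The new step uses the identity of Stein (1981) to show that a metric fitted to one Gaussian sample makes progress on the whole spectrum.

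## 3 Preliminaries

**Notation.** After transposing if necessary, $r=m\le n$. Let $d=mn$. We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_p$ for the spectral, nuclear, Frobenius and Schatten-$p$ norms.

For a symmetric operator $K$ on $\mathbb R^{m\times n}$, let $K[X]=\langle X,KX\rangle$ and let $\|K\|_2$ be its largest absolute eigenvalue. Define
$$\|K\|_{{\rm op}\to*}=\max_{\|X\|_{\rm op}\le1}\|KX\|_*,\qquad J^+(K)=\max_{\|X\|_{\rm op}\le1}K[X].$$

A *metric* $A=P\oplus Q$ is a pair of positive semidefinite matrices acting by $X\mapsto PX+XQ$. Its *weight* is $w(A)=\operatorname{tr}P+\operatorname{tr}Q$, and $\|X\|_A^2:=A[X]\le w(A)\|X\|_{\rm op}^2$. The identity $I=I_m\oplus0$ has weight $r$.

We call $A$ *admissible* if $A\succeq I/(2r)$ and $w(A)\le1$. For admissible $A$,
$$\|X\|_A\le\|X\|_{\rm op}\le\|X\|_{\rm F}\le\sqrt{2r}\,\|X\|_A,\tag{1}$$
$$-cA\preceq K\preceq cA\ \Longrightarrow\ |\langle Y,KX\rangle|\le c\|Y\|_A\|X\|_A\ \text{ and }\ \|KX\|_*\le c\|X\|_A.\tag{2}$$

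### 3.1 Optimization problem

We minimize a twice continuously differentiable $f:\mathbb R^{m\times n}\to\mathbb R$ with $\Delta=f(W_0)-\inf f<\infty$.

**Assumption 3.1 (Spectral norm Lipschitz Hessian).** For all $W,W'$,
$$\|\nabla^2f(W)-\nabla^2f(W')\|_{{\rm op}\to*}\le\rho\|W-W'\|_{\rm op}.$$

Assumption 4.13 of Shen et al. bounds the Euclidean operator norm of $\nabla^3f$ by $s$. It implies Assumption 3.1 with $\rho=sr^{3/2}$, the quantity that appears in their bounds.

**Definition 3.2.** A point $W$ is an *$(\epsilon,\delta)$-spectral second-order stationary point* if
$$\|\nabla f(W)\|_*\le\epsilon\qquad\text{and}\qquad\nabla^2f(W)[X]\ge-\delta\|X\|_{\rm op}^2\quad\text{for all }X.$$

Complexity means the number of oracle calls. Computations on known data, including convex proximal steps, are carried out exactly. A *product* with $K$ is an evaluation of $KX$ to any prescribed positive accuracy. Given $\nabla f(W)$, a product with $\nabla^2f(W)$ costs one gradient, because
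$$\Big\|\frac{\nabla f(W+hX)-\nabla f(W)}h-\nabla^2f(W)X\Big\|_*\le\frac{\rho h}2\|X\|_{\rm op}^2.$$

### 3.2 Muon with a curvature probe

Simplified Muon updates $W_{t+1}=W_t-\eta U_tV_t^\top$, where $U_t\Sigma_tV_t^\top$ is the thin SVD of $\nabla f(W_t)$. Shen et al. define $J$ as the mean of $J_t=\nabla^2f(W_t)[U_tV_t^\top]$.

For a failure probability $q\in(0,1/2)$, set
$$p=2\lceil\log(2r)\rceil+2,\quad k=\lceil10\log(2d)\rceil,\quad M=\lceil100\log(2^{2k+4}d/q)\rceil,\quad\alpha(q)=384pM.$$
Thus $\alpha(q)=O(\log(2r)\log(d/q))$. For $X\ne0$ and $Y=X/\|X\|_p$, define
$$R(X)=\tfrac12\|X\|_p^2,\qquad\mathcal B(X)=\tfrac p2\big((YY^\top)^{p/2-1}\oplus(Y^\top Y)^{p/2-1}\big)+I/r,$$
and let $R(0)=0$. In the deterministic setting, $G_t=\nabla f(W_t)$ and $H_t=\nabla^2f(W_t)$.

**Algorithm 1: Implicit Muon.** Input: $W_0,\epsilon,\rho,q$.

Set $\eta=\frac13\sqrt{\epsilon/\rho}$, $\mu=\rho\eta$, $q_t=q/(8(t+1)^2)$ and $\lambda_t=\mu/\alpha(q_t)$. For $t=0,1,\dots$, call Probe$(H_t,\mu,q_t)$ and take one of two steps.

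1. *Escape step.* If the probe returns a direction $X$, choose its sign so that $\langle G_t,X\rangle\ge0$. Set $W_{t+1}=W_t-(\lambda_t/\rho)X$.
2. *Implicit step.* If the probe returns a certificate $(A,b)$, let
$$X^*=\arg\min_{\|X\|_{\rm op}\le\eta}\ \langle G_t,X\rangle+\tfrac12(H_t+2\mu A)[X].$$
Use Lemma A.2 to compute a feasible $X$ with $\|X-X^*\|_A\le\eta\min\{\frac1{2\sqrt{2r}},\frac\mu{b+2\mu}\}$. Set $W_{t+1}=W_t+X$. If $\|G_{t+1}\|_*\le8\epsilon/9$, stop and output $W_{t+1}$.

If the model gradient $G_t+(H_t+2\mu A)X^*=U\Sigma V^\top$ has full rank, then $X^*=-\eta UV^\top$. The implicit step therefore orthogonalizes the gradient predicted at the end of the step.

**Algorithm 2: Probe$(H,\mu,q)$.**

1. Draw a standard Gaussian matrix $g$ and compute $v$ with $\|v-Hg\|_{\rm F}\le\mu$. Set $S=\lceil\log_2(8r(\|v\|_{\rm F}+\mu)/(q\mu))\rceil$, $A=I/(2r)$ and $a=b=2^S\mu$.
2. For $j=S,S-1,\dots,1$:
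   - Unless $b$ is frozen, call Halve$(-H,A,b,a,j)$. If it returns a direction, freeze $b$. Otherwise replace $A$ by the returned metric and halve $b$.
   - Call Halve$(H,A,a,b,j)$. If it returns a direction, return that direction. Otherwise replace $A$ by the returned metric and halve $a$.
3. Return $(A,b)$.

**Algorithm 3: Halve$(K,A,a,b,j)$.** The input satisfies $-aA\preceq K\preceq bA$, and $q$ is inherited from Probe.

Set $\tau=1/(96pMj^3)$ and $E=0$. Repeat the following round $jM$ times.

1. Let $C=K/(2a)+A+E$ and $\Gamma=A^{1/2}C^{-1}A^{1/2}$. For a fresh standard Gaussian matrix $g$, define
$$Z=\Gamma^kg,\qquad X=\arg\min_Y\ \tfrac12C[Y]+\tau R(Y)-\langle A^{1/2}Z,Y\rangle.\tag{3}$$
2. Compute $\tilde X$ with $\|\tilde X-X\|_A\le\zeta\|X\|_A$, where $\chi=1+r+b/a$ and $\zeta=\min\{\frac1{12p^2r\sqrt{2r}},\frac\tau{12\chi}\}$.
3. Let $\hat X=\tilde X/\|\tilde X\|_{\rm op}$ and measure $K[\hat X]$ to accuracy $a\tau/4$. If the measured value is at most $-5a\tau/4$, return $\hat X$.
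4. Replace $E$ by $E+\tau\mathcal B(\tilde X)$.

If no round returns a direction, return the metric $A+4E$.

## 4 Convergence Analysis

We first analyze the probe and then apply it with exact and stochastic gradients. The proofs are in Appendices B and C.

### 4.1 Negative curvature in the spectral norm

**Theorem 4.1.** Let $H$ be symmetric and $\mu>0$. With probability at least $1-q$, Probe uses $\tilde O(1+\sqrt{J^+(H)/\mu})$ products with $H$ and returns one of the following:

1. a direction $X$ with $\|X\|_{\rm op}=1$ and $H[X]\le-\mu/\alpha(q)$;
2. an admissible metric $A$ and a number $b=\tilde O(\mu+J^+(H))$ with $-\mu A\preceq H\preceq bA$.

Here $\tilde O$ hides a fixed power of $\log(d(2+\|H\|_2/\mu)/q)$.

By (1), the second outcome certifies that $H[X]\ge-\mu\|X\|_{\rm op}^2$ for every $X$. Its upper bound is a two-sided form of the condition $H\preceq I_m\otimes\Lambda$ in Shen et al. Here that structure is learned at each point and need not be assumed.

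#### 4.1.1 Comparison with GD

Suppose that GD, momentum GD or Lanczos starts from one isotropic perturbation $g$ of a quadratic saddle. Its iterates lie in the Krylov spaces of $g$. The next result shows that this costs a factor $\sqrt r$.

**Proposition 4.2.** There is a universal constant $c_0$ with the following property. Let $r\ge2$ and $0<\delta\le J$. Let $N\ge2$ be even, with $N-1\le\sqrt{(r-1)J/\delta}$ and $n\ge c_0N\log N$. Then some symmetric $H$ satisfies
$$\|H\|_{{\rm op}\to*}\le2J,\qquad\min_{\|X\|_{\rm op}\le1}H[X]\le-\delta,$$
and yet, with probability at least $0.9$ over a standard Gaussian $g$, its form is nonnegative on $\operatorname{span}\{g,Hg,\dots,H^{N/2-1}g\}$.

For large square matrices, these methods thus need $\Omega(\sqrt{rJ/\delta})$ products to find any negative curvature. Probe with $\mu=\delta/2$ needs $\tilde O(\sqrt{J/\delta})$.

### 4.2 Without uniform Lipschitz smoothness

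From now on we assume $\epsilon\le\Delta^{2/3}\rho^{1/3}$, and $\tilde O$ hides a fixed power of
$$\log\Big(\frac dq\Big(2+\frac{\|\nabla^2f(W_0)\|_2}{\sqrt{\rho\epsilon}}+\frac{\Delta\sqrt\rho}{\epsilon^{3/2}}\Big)\Big).$$

**Theorem 4.3.** Under Assumption 3.1, run Algorithm 1 with exact gradients. With probability at least $1-q$, it stops after $T=\tilde O(\rho^{1/2}\Delta\epsilon^{-3/2})$ iterations and outputs an $(\epsilon,\sqrt{\rho\epsilon})$-spectral second-order stationary point. On the same event, the total number of gradient evaluations is
$$\tilde O\Big(\frac{\bar J^{1/2}\rho^{1/4}\Delta}{\epsilon^{7/4}}+\frac{\rho^{1/2}\Delta}{\epsilon^{3/2}}\Big),\qquad\bar J=\Big(\frac1T\sum_{t<T}\sqrt{J^+(H_t)}\Big)^2.\tag{4}$$

The algorithm uses neither $\bar J$ nor $\Delta$. Running it with $\min\{\epsilon,\delta^2/\rho\}$ in place of $\epsilon$ gives the following corollary.

**Corollary 4.4.** Suppose also that $\|\nabla^2f\|_{{\rm op}\to*}\le L_*$ everywhere and $\epsilon\le L_*^2/\rho$. With probability at least $1-q$, an $(\epsilon,\delta)$-spectral second-order stationary point is found with
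$$\tilde O\big(L_*^{1/2}\Delta\,(\rho^{1/4}\epsilon^{-7/4}+\rho^2\delta^{-7/2})\big)$$
gradients, where the logarithm now also involves $\delta$.

The quantity $J^+(H_t)$ maximizes over directions, so it can exceed the realized curvature $J_t$. The next theorem keeps both the realized curvature and the ordinary Muon update.

**Theorem 4.5.** Under Assumption 3.1, let $J\ge\sqrt{\rho\epsilon}$ and consider the following method.

- If $\|\nabla f(W_t)\|_*>\epsilon$, take a Simplified Muon step with stepsize $\epsilon/J$.
- Otherwise call Probe as in Algorithm 1, indexing $q_i,\lambda_i$ by the number of earlier calls. Take an escape step if it returns a direction, and output $W_t$ if it returns a certificate.

Suppose that every running average of $J_t$ over the Muon steps is at most $J$. With probability at least $1-q$, the method outputs an $(\epsilon,\sqrt{\rho\epsilon})$-spectral second-order stationary point after at most $3J\Delta\epsilon^{-2}$ Muon steps. The number of additional gradients is bounded by (4), with $\bar J$ averaged over the probed points.

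#### 4.2.1 Comparison with Muon and GD

The structural upper bounds that Shen et al. use for $J_t$ also hold for $J^+$:

- $J^+\le rL$ under Frobenius smoothness, and $J^+\le L_*$ under spectral smoothness.
- $J^+(H)\le\|\Lambda\|_*$ if $H\preceq I_m\otimes\Lambda$ with $\Lambda\succeq0$.
- $J^+(P\otimes Q)\le\sum_{i\le r}\sigma_i(P)\sigma_i(Q)$. This follows from von Neumann's trace inequality, since $\sigma_i(X^\top PX)\le\sigma_i(P)$ when $\|X\|_{\rm op}\le1$.

If $J\ge\sqrt{\rho\epsilon}$ is any such uniform bound, then (4) is smaller than $J\Delta\epsilon^{-2}$ by the factor $(J/\sqrt{\rho\epsilon})^{1/2}$, up to logarithms.

The second-order conclusion is out of reach for deterministic methods that make fewer than $d-1$ queries. By the usual resisting-oracle argument, choose $U$ with $\|U\|_*=1$ orthogonal to all queries and to the output. Then $f(W)=\cos\langle U,W\rangle$ returns only zero gradients, and the output has spectral curvature $-1$.

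Accelerated GD with Frobenius constants $L,s$ reaches $\|\nabla f\|_{\rm F}\le\epsilon'$ and $\nabla^2f\succeq-\sqrt{s\epsilon'}I$ with $\tilde O(L^{1/2}s^{1/4}\Delta\epsilon'^{-7/4})$ gradients (Jin et al., 2018). Taking $\epsilon'=\epsilon/\sqrt r$ gives our conclusion for $\rho=sr^{3/2}$ at cost
$$\tilde O\big((rL)^{1/2}\rho^{1/4}\Delta\epsilon^{-7/4}\big).$$
Theorem 4.3 replaces $rL$ by $\bar J$, so the benefit of low-rank Hessians extends to escaping saddles. If only $L_*$ and $\rho$ are given, the same conversion requires $\epsilon'=\epsilon/r^2$ and loses a factor $r^{7/2}$.

Finally, Zhou (2026) proves that deterministic methods need $\Omega(L^{1/2}s^{1/4}\Delta\epsilon^{-7/4})$ gradients for Euclidean first-order stationarity, when $\epsilon$ is small and the dimension is large. Applying the hard function to one row of $W$ transfers this bound to our setting. Our leading term has the same form. For lower bounds against randomized methods, see Zhou, Sugiyama and Suzuki (2026).

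### 4.3 Stochastic gradients

**Assumption 4.6.** We have $f(W)=\mathbb E f(W;\xi)$, with unbiased sample gradients and $\mathbb E\|\nabla f(W;\xi)-\nabla f(W)\|_{\rm F}^2\le\sigma^2$. Each $f(\cdot;\xi)$ is twice continuously differentiable with $\|\nabla^2f(W;\xi)\|_{{\rm op}\to*}\le L_*$. One oracle call returns a sample gradient or a sample Hessian-vector product, and samples may be reused.

**Theorem 4.7.** Under Assumptions 3.1 and 4.6, let $\epsilon\le L_*^2/\rho$ and suppose that $\Delta,\sigma,L_*$ are known. Run Algorithm 1 with the estimates $G_t,H_t$ of Appendix C.3. With probability at least $1-q$, it outputs an $(\epsilon,\sqrt{\rho\epsilon})$-spectral second-order stationary point after
$$\tilde O\Big(\frac{r\sigma L_*\Delta}{\epsilon^3}+\frac{rL_*^{5/2}\Delta}{\rho^{3/4}\epsilon^{11/4}}+\frac{r\sigma^2}{\epsilon^2}\Big)$$
oracle calls. In the logarithm, $L_*$ replaces $\|\nabla^2f(W_0)\|_2$.

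Assumption 4.6 is stronger than the bounded variance assumption of Shen et al. The leading exponent equals the one that variance-reduced Muon attains for first-order stationarity alone.

## 5 Conclusions and future directions

We have shown that second-order stationarity in the spectral norm can be reached at the accelerated rate, with only logarithmic dependence on the dimensions when gradients are exact. These are oracle bounds for modified algorithms. The logarithmic powers are large, and a proximal step costs more than one orthogonalization. Reducing both costs is a natural next problem.

## References

- N. Agarwal, Z. Allen-Zhu, B. Bullins, E. Hazan, T. Ma. Finding approximate local minima faster than gradient descent. STOC, 2017.
- K. An et al. ASGO: Adaptive structured gradient optimization. arXiv:2503.20762, 2025.
- S. Arora, S. Kale. A combinatorial, primal-dual approach to semidefinite programs. STOC, 2007.
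- A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.
- J. Bernstein, L. Newhouse. Old optimizer, new norm: An anthology. arXiv:2409.20325, 2024.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Accelerated methods for nonconvex optimization. SIAM J. Optim., 2018.
- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
- D. Garber et al. Faster eigenvector computation via shift-and-invert preconditioning. ICML, 2016.
- S. Gratton, P. Toint. Adaptive regularization minimization algorithms with nonsmooth norms. IMA J. Numer. Anal., 2023.
- U. Haagerup. The Grothendieck inequality for bilinear forms on C\*-algebras. Adv. Math., 1985.
- F. Hübler, T. Pethick, S. Sra. Free heavy-tailed lunch for Muon. arXiv:2606.14560, 2026.
- A. Jambulapati et al. Structured semidefinite programming for recovering structured preconditioners. NeurIPS, 2023.
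- C. Jin, P. Netrapalli, M. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. COLT, 2018.
- K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. 2024.
- D. Kovalev. Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. arXiv:2503.12645, 2025.
- S. Minsker. Geometric median and robust estimation in Banach spaces. Bernoulli, 2015.
- A. Mokhtari, A. Ozdaglar, A. Jadbabaie. Escaping saddle points in constrained optimization. NeurIPS, 2018.
- A. Naor, O. Regev, T. Vidick. Efficient rounding for the noncommutative Grothendieck inequality. Theory Comput., 2014.
- A. Nemirovski. Sums of random symmetric matrices and quadratic optimization under orthogonality constraints. Math. Program., 2007.
- T. Pethick et al. Training deep learning models with norm-constrained LMOs. arXiv:2502.07529, 2025.
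- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.
- G. Pisier. Grothendieck's theorem for noncommutative C\*-algebras. J. Funct. Anal., 1978.
- X. Qian, H. Rammal, D. Kovalev, P. Richtárik. Muon is provably faster with momentum variance reduction. arXiv:2512.16598, 2025.
- W. Shen, R. Huang, M. Huang, C. Shen, J. Zhang. On the convergence analysis of Muon. arXiv:2505.23737, 2025; TMLR, 2026.
- A. M.-C. So. Moment inequalities for sums of random matrices and their applications in optimization. Math. Program., 2011.
- C. Stein. Estimation of the mean of a multivariate normal distribution. Ann. Statist., 1981.
- N. Tripuraneni et al. Stochastic cubic regularization for fast nonconvex optimization. NeurIPS, 2018.
- J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- S. Xie, T. Wang, B. Wu, Z. Li. A tale of two geometries: Adaptive optimizers and non-Euclidean descent. arXiv:2511.20584, 2025.
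- J. Zhang, T. Lin. Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528, 2026.
- D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.
- H. Zhou, M. Sugiyama, T. Suzuki. Finding stationary points under higher-order smoothness. arXiv:2610.02791, 2026.

## Appendix

Appendix A collects the supporting lemmas, of which Lemma A.3 is the central one. Appendix B proves the results on negative curvature. Appendix C proves the convergence theorems.

## A Lemmas

The first lemma is a form of the classical smoothness of Schatten norms.

**Lemma A.1.** For $X\neq0$ we have $w(\mathcal B(X))\le3p$. If $\|\tilde X-X\|_{\rm F}\le\|X\|_{\rm op}/(12p^2r)$, then $0\preceq\nabla^2R(X)\preceq\mathcal B(\tilde X)$.

*Proof.* The function $R$ is convex and equals $\frac12\phi^{2/p}$, where $\phi(X)=\operatorname{tr}(XX^\top)^{p/2}$ is a polynomial. First suppose $\|X\|_p=1$. Hölder's inequality gives $\sum_i\sigma_i(X)^{p-2}\le r^{2/p}\le e$. Since $p\ge4$, we get $w(\mathcal B(X))\le ep+1\le3p$.

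Let $\mathbf X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$ and define $\mathbf Y$ in the same way, so that $\phi(X)=\frac12\operatorname{tr}\mathbf X^p$. By concavity of $u\mapsto u^{2/p}$,
$$\nabla^2R(X)[Y]\le\frac1p\nabla^2\phi(X)[Y]=\frac12\sum_{i=0}^{p-2}\operatorname{tr}(\mathbf X^i\mathbf Y\mathbf X^{p-2-i}\mathbf Y)\le\frac p2\operatorname{tr}(\mathbf X^{p-2}\mathbf Y^2).$$
For the last step, diagonalize $\mathbf X$ and use $x^iy^{p-2-i}\le\frac i{p-2}x^{p-2}+\frac{p-2-i}{p-2}y^{p-2}$, which holds because $p$ is even. By homogeneity, $\nabla^2R(X)\preceq\mathcal B(X)-I/r$ for every $X\ne0$.

At $\|X\|_p=1$, Hölder's inequality for Schatten norms gives $|D^j\phi(X)[Y_1,\dots,Y_j]|\le p^j\prod_i\|Y_i\|_{\rm F}$. The chain rule and homogeneity then give, for every $X\neq 0$,
$$|D^3R(X)[Y_1,Y_2,Y_3]|\le\frac{(2+3+1)p^2}{\|X\|_p}\prod_i\|Y_i\|_{\rm F}.$$
On the segment from $X$ to $\tilde X$, the Schatten-$p$ norm is at least $\|X\|_{\rm op}/2$. Hence $\nabla^2R(X)\preceq\nabla^2R(\tilde X)+I/r\preceq\mathcal B(\tilde X)$. ∎

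**Lemma A.2.** Let $A$ be admissible, and let $c_1A\preceq C_0\preceq c_2A$ with known $c_2\geq c_1>0$. Let $\psi$ be a known proper closed convex function, and let $X^*$ minimize $F(X)=\frac12C_0[X]+\psi(X)$. Given $D\ge\|X^*\|_A$ and $\varepsilon\in(0,1)$, one can find $X\in\operatorname{dom}\psi$ with $\|X-X^*\|_A\le\varepsilon D$ using $O(\sqrt{c_2/c_1}\log(2/\varepsilon))$ products with $C_0$.

*Proof.* We may assume $D>0$. With exact products, FISTA in the inner product of $A$ satisfies
$$F(X_i)-F(X^*)\le\frac{2c_2\|X_0-X^*\|_A^2}{(i+1)^2}$$
(Beck, 2017, Theorem 10.34). By strong convexity, $\lceil4\sqrt{c_2/c_1}\rceil$ steps halve the distance to $X^*$. Starting from $0$, $\lceil\log_2(2/\varepsilon)\rceil$ such runs give error at most $\varepsilon D/2$.

Now let each product have Frobenius error at most $\varepsilon_0$. The proximal gradient map is nonexpansive in $\|\cdot\|_A$, and extrapolation multiplies the largest earlier deviation by at most $3$. After $N$ steps the deviation from the exact run is therefore at most $3^N\sqrt{2r}\,\varepsilon_0/c_2$. Choose $\varepsilon_0$ to make this at most $\varepsilon D/2$. ∎

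**Lemma A.3.** Let $A$ be admissible and $-aA\preceq K\preceq bA$ with $a,b>0$. Then Halve uses $O(jMk^2\sqrt{1+b/a}\,\log(\chi/\zeta))$ products. Any direction it returns satisfies $K[\hat X]\le-a\tau$. Any metric $A'$ it returns satisfies $A'\succeq A$ and $w(A')\le w(A)+1/(8j^2)$. The probability that it returns a metric violating $K\succeq-\frac a2A'$ is at most $(q/8)^j$.

*Proof.* By Lemma A.1, $w(E)\le3p\tau jM=1/(32j^2)$ throughout. This gives the weight bound, and $A'\succeq A$ is immediate.

**Step 1: the solution map.** Fix a round and condition on the past. We have $E+\tau\nabla^2R\preceq I/16\preceq rA$. Therefore, away from the origin,
$$\tfrac12A\preceq C\preceq C+\tau\nabla^2R\preceq\chi A.$$
Let $\Psi(Z)=A^{1/2}X$, where $X$ is the minimizer in (3). Then $\Psi$ is the inverse of the gradient of a $\frac12$-strongly convex, $\chi$-smooth function minimized at $0$. The same holds for $\Gamma$, which corresponds to $\tau=0$. Thus both maps fix $0$, are $2$-Lipschitz, and shrink norms by at most a factor $\chi$.

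For $Z\ne0$ we have $X\ne0$, and the implicit function theorem gives
$$D\Psi(Z)=A^{1/2}\big(C+\tau\nabla^2R(X)\big)^{-1}A^{1/2}.\tag{5}$$

**Step 2: computing $\tilde X$.** To evaluate $\Gamma$ or $\Psi$ at a point $v$, apply Lemma A.2 with $C_0=K/(2a)+A$ and $D=2\|v\|_{\rm F}$, placing all other terms in $\psi$. By induction, $i$ successive evaluations starting from $g$ give a point of norm at most $4^i\|g\|_{\rm F}$, with error at most $4^i\varepsilon\|g\|_{\rm F}$.

Since $\|X\|_A\ge\chi^{-(k+1)}\|g\|_{\rm F}$, the choice $\varepsilon=\zeta(4\chi)^{-(k+1)}$ achieves the required accuracy. There are $k+1$ evaluations per round, which gives the product count.

By (1), (2) and the choice of $\zeta$,
$$\|\tilde X-X\|_{\rm F}\le\frac{\|X\|_{\rm op}}{12p^2r},\qquad|K[\tilde X]-K[X]|\le3a\chi\zeta\|X\|_A^2\le\frac{a\tau}4\|X\|_{\rm op}^2.\tag{6}$$
Let $\mathcal W$ be the event $K[X]\le-2a\tau\|X\|_{\rm op}^2$. On $\mathcal W$, (6) gives $K[\hat X]\le-\frac32a\tau$, so the round returns a direction. Conversely, the test ensures that every returned direction has $K[\hat X]\le-a\tau$.

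**Step 3: Gaussian integration by parts.** Pair the optimality condition $CX+\tau\nabla R(X)=A^{1/2}Z$ with $X$. Since $\langle\nabla R(X),X\rangle=\|X\|_p^2\ge\|X\|_{\rm op}^2$,
$$\langle Z,\Psi(Z)\rangle\ge\|\Psi(Z)\|_{\rm F}^2+\frac{K[X]}{2a}+\tau\|X\|_{\rm op}^2.$$
Outside $\mathcal W$ this implies $\|\Psi(Z)\|_{\rm F}\le\|Z\|_{\rm F}$. On $\mathcal W$ we still have $\|\Psi(Z)\|_{\rm F}\le2\|Z\|_{\rm F}$. Hence
$$\langle Z,\Psi(Z)\rangle\le(1+\mathbf 1_{\mathcal W})\|Z\|_{\rm F}^2.$$

The matrix $Z$ is a centered Gaussian with covariance $\Gamma^{2k}$, so $\mathbb E\|Z\|_{\rm F}^4\le3(\operatorname{tr}\Gamma^{2k})^2$. Put $\omega=\mathbb P(\mathcal W)$. Stein's identity for the Lipschitz map $\Psi$, followed by Cauchy–Schwarz, gives
$$\mathbb E\operatorname{tr}\big(\Gamma^{2k}D\Psi(Z)\big)=\mathbb E\langle Z,\Psi(Z)\rangle\le(1+\sqrt{3\omega})\operatorname{tr}\Gamma^{2k}.\tag{7}$$

**Step 4: decrease of the potential.** Let $\Gamma_+$ be the operator obtained by replacing $E$ with $E+\tau\mathcal B(\tilde X)$, whether or not the round returns. Lemma A.1, (5) and (6) give
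$$0\preceq\Gamma_+\preceq D\Psi(Z)\preceq\Gamma.$$
Set $\Phi=\operatorname{tr}\Gamma^{2k+1}$ and $\Phi_+=\operatorname{tr}\Gamma_+^{2k+1}$, so that $\Phi_+\le\Phi$.

If $u$ is a unit eigenvector of $\Gamma_+$ with eigenvalue $\gamma$, Jensen's inequality gives $\Gamma^{2k}[u]\ge(\Gamma[u])^{2k}\ge\gamma^{2k}$. Multiplying by $\gamma$ and summing over an eigenbasis yields $\Phi_+\le\operatorname{tr}(\Gamma^{2k}\Gamma_+)$. By (7),
$$\mathbb E\Phi_+\le(1+\sqrt{3\omega})\operatorname{tr}\Gamma^{2k}.$$

Suppose that $\|\Gamma\|_2>4/3$. Hölder's inequality and the choice of $k$ give
$$\operatorname{tr}\Gamma^{2k}\le d^{1/(2k+1)}\Phi^{2k/(2k+1)}\le e^{1/20}\Phi/\|\Gamma\|_2\le0.8\,\Phi.$$
If $\omega\le0.01$, then $\mathbb E\Phi_+\le0.94\,\Phi$. If $\omega>0.01$, the round returns with probability greater than $0.01$. In both cases,
$$\mathbb E\big[\Phi_+\mathbf 1\{\text{the round does not return}\}\big]\le0.99\,\Phi.$$

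**Step 5: conclusion.** After $i$ rounds, let $V_i=\Phi$ if no direction has been returned and $\|\Gamma\|_2>4/3$. Otherwise let $V_i=0$. Because $\Gamma$ decreases, $V_i=0$ implies $V_{i+1}=0$. Step 4 therefore gives
$$\mathbb E V_{jM}\le0.99^{jM}\,2^{2k+1}d\le(q/8)^j.$$
A nonzero $V_{jM}$ is at least $1$. Outside an event of probability $(q/8)^j$, either a direction has been returned or $C\succeq\frac34A$. The latter inequality is equivalent to $K\succeq-\frac a2(A+4E)$. ∎

## B Negative curvature

### B.1 Proof of Theorem 4.1

Let $u$ be a unit eigenvector of $H$ whose eigenvalue has the largest absolute value. With probability at least $1-q/2$, both $|\langle g,u\rangle|\ge q/4$ and $\|g\|_{\rm F}^2\le4d/q$. On this event,
$$2^S\mu\ge2r\|H\|_2,\qquad S=O\big(\log(d(2+\|H\|_2/\mu)/q)\big).$$
In particular, $-aA\preceq H\preceq bA$ holds initially.

By Lemma A.3, each successful call preserves this invariant: it halves one bound, and enlarging $A$ preserves the other. The weight stays below $\frac12+2\sum_j1/(8j^2)<1$, so $A$ remains admissible. The total failure probability of the calls is at most $2\sum_j(q/8)^j\le q/2$.

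At level $j$ we have $a=2^j\mu$ and $\tau=4/(\alpha j^3)$. Since $2^j/j^3\ge1/4$ for positive integers $j$, a direction returned by Probe has curvature at most $-\mu/\alpha$. If the loop finishes, then $a=\mu$.

If $b$ is frozen at level $j$, some direction of unit spectral norm has $H[X]\ge b\tau$. Hence $b\le\alpha S^3J^+(H)$. If $b$ is never frozen, it ends at $\mu$. In every call, the ratio of the upper to the lower bound is thus at most $\max\{1,\alpha S^3J^+(H)/\mu\}$. Summing the cost in Lemma A.3 over at most $2S$ calls completes the proof. ∎

### B.2 Proof of Proposition 4.2

We use the classical Chebyshev argument. Let $O=\sum_{i=2}^re_ie_i^\top\in\mathbb R^{r\times n}$, $u=O/\sqrt{r-1}$ and $\gamma=\delta/(r-1)$. Choose $N$ disjoint groups of $n_0=\lfloor n/N\rfloor$ columns. Set $h_c=J\sin^2(\pi i/N)$ for columns $c$ in group $i\in\{0,\dots,N-1\}$, and $h_c=0$ for the remaining columns. Define
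$$H[X]=\sum_ch_cX_{1c}^2-\gamma\langle u,X\rangle^2.$$
Then $H[O]=-\delta$ and $\|H\|_{{\rm op}\to*}\le J+\delta\le2J$.

Except with probability $Ne^{-n_0/16}+8/n_0$, every group has $\sum_cg_{1c}^2\ge n_0/2$, and $\langle u,g\rangle^2\le n_0/8$. This exceptional probability is at most $0.1$ if $c_0$ is large.

For any real polynomial $\psi$ of degree at most $N/2-1$, write
$$\varphi(\theta)=\sqrt J\sin\theta\;\psi(J\sin^2\theta)=\sum_{l=1}^{N-1}z_l\sin l\theta.$$
Discrete orthogonality gives $\sum_i\varphi(\pi i/N)^2=\frac N2\|z\|^2$. Choose $y>0$ with $\sinh y=\sqrt{\gamma/J}$. Then $(N-1)y\le1$, so
$$\gamma\,\psi(-\gamma)^2=|\varphi(\mathrm iy)|^2\le N\sinh^2(1)\|z\|^2\le2N\|z\|^2.$$
Consequently,
$$H[\psi(H)g]\ge\frac{n_0}2\cdot\frac N2\|z\|^2-\frac{n_0}8\cdot2N\|z\|^2=0.\qquad∎$$

## C Nonconvex

### C.1 Proof of Theorem 4.3

For later use, we allow estimates satisfying
$$\|G_t-\nabla f(W_t)\|_*\le\frac{\lambda_t^2}{12\rho},\qquad\|H_t-\nabla^2f(W_t)\|_{{\rm op}\to*}\le\frac{\lambda_t}6.\tag{8}$$
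Note that $\lambda_t\le\mu=\rho\eta$ and $\epsilon=9\rho\eta^2$. Under Assumption 3.1, the quadratic Taylor model at displacement $X$ has value error at most $\rho\|X\|_{\rm op}^3/6$ and nuclear norm gradient error at most $\rho\|X\|_{\rm op}^2/2$.

All probes succeed with probability at least $1-\sum_tq_t\ge1-q/4$. We work on this event.

**Escape steps.** Theorem 4.1 and (8) give
$$f(W_{t+1})-f(W_t)\le\Big(\frac1{12}-\frac5{12}+\frac16\Big)\frac{\lambda_t^3}{\rho^2}=-\frac{\lambda_t^3}{6\rho^2}.\tag{9}$$

**Implicit steps that stop.** By (8), $\|\nabla f(W_{t+1})\|_*\le\epsilon$. For $\|Y\|_{\rm op}\le1$, the certificate, (8) and Assumption 3.1 give
$$\nabla^2f(W_{t+1})[Y]\ge-\mu-\mu/6-\rho\eta\ge-\sqrt{\rho\epsilon}.$$
The output is therefore correct.

**Implicit steps that continue.** Let $C=H_t+2\mu A$ and $\hat G=G_t+CX^*$. Then $\mu A\preceq C\preceq(b+2\mu)A$. By (1), (2) and the accuracy of $X$,
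$$\|X-X^*\|_{\rm op}\le\eta/2,\qquad\|C(X-X^*)\|_*\le\rho\eta^2,\qquad\|2\mu AX\|_*\le2\rho\eta^2.$$
Taylor's formula and (8) give
$$\|G_{t+1}-G_t-H_tX\|_*\le\big(\tfrac1{12}+\tfrac1{12}+\tfrac16+\tfrac12\big)\rho\eta^2\le\rho\eta^2.$$
Together these bounds show that $\|G_{t+1}-\hat G\|_*\le4\rho\eta^2$. The stopping test failed, so $\|\hat G\|_*\ge4\rho\eta^2$.

Optimality of $X^*$ gives $\langle\hat G,X^*\rangle=-\eta\|\hat G\|_*$. Hence $\langle\hat G,X\rangle\le-\frac\eta2\|\hat G\|_*\le-2\rho\eta^3$, and
$$\langle G_t,X\rangle+\tfrac12C[X]=\langle\hat G,X\rangle+\tfrac12C[X-X^*]-\tfrac12C[X^*]\le-\tfrac74\rho\eta^3.$$
Using $H_t\preceq C$, (8) and Taylor's formula once more,
$$f(W_{t+1})-f(W_t)\le\big(-\tfrac74+\tfrac1{12}+\tfrac1{12}+\tfrac16\big)\rho\eta^3\le-\mu^3/\rho^2.$$

**Counting.** Every nonfinal iteration thus achieves the decrease (9). If $T$ iterations are started, then
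$$T\le1+162\,\alpha(q_T)^3\rho^{1/2}\Delta\epsilon^{-3/2}.$$
Since $\alpha(q_T)=O(\log(2r)\log(dT/q))$, this forces $T\le T_0$ for a deterministic $T_0=\tilde O(\rho^{1/2}\Delta\epsilon^{-3/2})$.

Every step has spectral norm at most $\eta$. With exact derivatives, it follows that $\|H_t\|_2\le\|H_0\|_2+t\mu$, which controls the logarithms in Theorem 4.1. By that theorem and Lemma A.2 with $D=\eta$, iteration $t$ costs $\tilde O(1+\sqrt{J^+(H_t)/\mu})$ gradients. The total is $\tilde O(T(1+\sqrt{\bar J/\mu}))$, which gives (4). ∎

### C.2 Proof of Theorem 4.5

Let $\eta_0=\epsilon/J$, so that $\rho\eta_0^2\le\epsilon$. As in Shen et al., Taylor's formula shows that a Muon step satisfies
$$f(W_{t+1})-f(W_t)\le-\eta_0\epsilon+\frac{\eta_0^2J_t}2+\frac{\rho\eta_0^3}6.$$
Work on the event that all probes succeed, and consider any initial segment with $T_1$ Muon steps and $T_2$ escape steps. Summing this inequality and (9) gives
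$$\frac{T_1\epsilon^2}{3J}+\frac{T_2\lambda_{T_2}^3}{6\rho^2}\le\Delta.$$
Hence $T_1\le3J\Delta\epsilon^{-2}$ and $T_2=\tilde O(\rho^{1/2}\Delta\epsilon^{-3/2})$.

The path has spectral length at most $3\Delta/\epsilon+T_2\eta$, which again controls the logarithms. Theorem 4.1 bounds the cost of the $T_2+1$ probes, and the final certificate gives second-order stationarity. ∎

### C.3 Proof of Theorem 4.7

Take $T_0$ from Appendix C.1 and set $\lambda=\lambda_{T_0}$ and $q'=q/(4(T_0+1))$. It suffices to ensure (8) for all $t\le T_0$.

**Hessian estimates.** Let $H_t$ be the mean of $B$ fresh sample Hessians $K_1,\dots,K_B$ at $W_t$. Dominated convergence gives $\mathbb E K_i=\nabla^2f(W_t)$.

For the analysis only, apply Theorem 4.1 to $K_i$ and to $-K_i$, with failure probability $1/4$ and level $2\alpha(1/4)L_*$. Its first outcome is impossible, so both certificates exist. Their average is an admissible metric $A_i$ with
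$$-cA_i\preceq K_i\preceq cA_i,\qquad c=4\alpha(1/4)L_*.$$
Among all admissible metrics satisfying these inequalities, select the pair $(P,Q)$ of least Euclidean norm. This makes $A_i$ a measurable function of $K_i$.

The metric $\bar A=\mathbb E A_i$ is admissible, and $A_i\preceq I\preceq2r\bar A$. Let a tilde denote conjugation by $\bar A^{-1/2}$. Then $\tilde K_i=c\tilde A_i^{1/2}U_i\tilde A_i^{1/2}$ with $\|U_i\|_2\le1$, so
$$\|\tilde K_i\|_2\le2rc,\qquad\mathbb E\tilde K_i^2\preceq2rc^2\,\mathbb E\tilde A_i=2rc^2I.$$

The matrix Bernstein inequality (Tropp, 2012) concerns $B$ independent centered symmetric $d\times d$ matrices with norms at most $u$ and second moments at most $vI$. It states that their mean has norm at least $x$ with probability at most $2d\exp(-Bx^2/(2v+2ux/3))$.

Take $u=4rc$, $v=2rc^2$ and $x=\lambda/6$. Since $\lambda\le L_*$, a batch of size $B=\tilde O(rL_*^2/(\rho\epsilon))$ gives
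$$-\tfrac\lambda6\bar A\preceq H_t-\nabla^2f(W_t)\preceq\tfrac\lambda6\bar A$$
with probability at least $1-q'$. By (2), this is the Hessian bound in (8).

Each product with $H_t$ costs $B$ calls, and $J^+(H_t)\le L_*$. All products together cost
$$\tilde O\big(T_0B\sqrt{L_*/\mu}\big)=\tilde O\big(rL_*^{5/2}\rho^{-3/4}\Delta\epsilon^{-11/4}\big).\tag{10}$$

**Gradient estimates.** Set $\nu=\lambda^2/(24\rho\sqrt r)$ and $N=\max\{1,\lceil\sigma/(L_*\eta)\rceil\}$.

When $N$ divides $t$, let $G_t$ be a geometric median of independent batch means. With $O((1+\sigma^2/\nu^2)\log(1/q'))$ samples, its Frobenius error is at most $\nu$ with probability at least $1-q'$ (Minsker, 2015).

At all other times, draw $B'$ fresh samples and set
$$G_t=G_{t-1}+\frac1{B'}\sum_{i=1}^{B'}\big(\nabla f(W_t;\xi_{t,i})-\nabla f(W_{t-1};\xi_{t,i})\big).$$
Between two resets, the added error is a martingale with at most $NB'$ increments, each of Frobenius norm at most $2L_*\eta/B'$.

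A Hilbert space martingale starting at $0$, with $l$ increments bounded by $u$, ever reaches norm $\nu$ with probability at most $2\exp(-\nu^2/(2lu^2))$ (Pinelis, 1994, Theorem 3.5). Thus
$$B'=\big\lceil8NL_*^2\eta^2\nu^{-2}\log(2/q')\big\rceil$$
keeps the added error below $\nu$ with probability at least $1-q'$. The total nuclear norm error is then at most $2\nu\sqrt r=\lambda^2/(12\rho)$, as (8) requires.

Since $T_0=\tilde O(\Delta/(\eta\epsilon))$, the number of sample gradients is
$$\tilde O\Big(\Big(1+\frac{T_0}N\Big)\Big(1+\frac{r\sigma^2}{\epsilon^2}\Big)+T_0B'\Big)=\tilde O\Big(\frac{r\sigma^2}{\epsilon^2}+\frac{r\sigma L_*\Delta}{\epsilon^3}+\frac{T_0\,rL_*^2}{\rho\epsilon}\Big).$$
The last term is dominated by (10). The estimates fail with total probability at most $3(T_0+1)q'=3q/4$, and the probes fail with probability at most $q/4$. Appendix C.1 completes the proof. ∎
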